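# The Price of Robustness in Bayesian On-line Changepoint Detection: Sharp Bounds over All Proper Scores for Gaussian Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Knoblauch, Jewson and Damoulas made Bayesian On-line Changepoint Detection robust by scoring predictives with the $\beta$-divergence. Their guarantee covers one outlier and needs a floor on the predictive variance. We determine how much any other proper score can gain.

The data are $\mathcal N(\mu,\sigma^2I_d)$ with $\mu\in\mathbb R^d$ and $1\le\sigma\le R$. The pre-change law is known, and a consistent predictor is held fixed while the hazard tends to zero. Withstanding bursts of $k$ outliers then forces a worst-case delay of at least $(\kappa^*-o(1))k$ for mean shifts of length $\delta\sigma$, where $\kappa^*$ is a minimax value over scores.

For fixed $R>1$, we prove $\kappa^*\asymp1+d/(\delta^2+\delta^4)$. For fixed $d$ and $R\to\infty$, we find $\kappa^*$ with its sharp constant, uniformly in $\delta$. It is $2d\log R/\delta^2$ for small shifts, and it stays bounded only if $\delta\ge\sqrt{2\log\log R}-O(1)$. Explicit scores attain both results. The best $\beta$-divergence loses a factor $e$ on small shifts as $R\to\infty$, and a factor of order $\sqrt d$ when $\delta=d^{1/4}$ and $R$ is fixed.

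## 1 Introduction

Bayesian On-line Changepoint Detection (BOCPD) maintains a posterior over the run-length, the time since the last changepoint (CP) [1, 2]. Because it scores predictives by their log density, a single outlier can overturn this posterior. Knoblauch, Jewson and Damoulas [3] use the score of the $\beta$-divergence ($\beta$-D) [4] instead. Their Theorem 1 shows that a small enough hazard prevents one outlier from forcing a CP, provided that the determinant of the predictive variance exceeds a floor $|V|_{\min}$.

They trace the floor to the integral term of the $\beta$-D score, and they note that $\beta$ must shrink as the dimension grows. One might hope that a better divergence avoids both problems. We show that, for isotropic Gaussian data, every bounded proper score pays for the dimension and for the range of variances.

The reason is that a wide Gaussian is a mixture of shifted narrow ones. A score that notices shifts at some scale must therefore spend part of its range on separating that scale from the next. A bounded range can pay for only so many scales and coordinates.

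We make three contributions for this model.

1. **A lower bound for every proper score.** We bound from below the ratio between the evidence that outliers can produce and the evidence that a true shift produces. As $\delta\to0$, the bound is $\log(|V|_{\max}/|V|_{\min})/\delta^2$.
2. **Optimal scores.** Shell scores attain the optimal order in dimension and shift size for a fixed variance range. Ball scores attain the optimal constant in fixed dimension as the range grows.
3. **Choosing $\beta$.** We compute the ratio exactly for the $\beta$-D. This yields the rule $\beta=1/(d\log R)$ and shows how far the $\beta$-D is from optimal.

Section 2 defines the ratio, relates it to detection delay and states the lower bound. Section 3 gives the optimal scores and Section 4 treats the $\beta$-D. Section 5 shows that the floor can be removed if the score is unbounded and the predictor depends on the burst length. All proofs are in the Appendix.

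## 2 Using BOCPD with Arbitrary Divergences

Write $N_{\mu,\sigma}=\mathcal N(\mu,\sigma^2I_d)$. For $R>1$ let
$$\mathcal G=\{N_{\mu,\sigma}:\mu\in\mathbb R^d,\ 1\le\sigma\le R\},\qquad\Lambda=\log R .$$
This is the regression model of [3] with regressor matrix $I_d$ and $|V|_{\max}/|V|_{\min}=R^{2d}$. A *$\delta$-shift* is a change from $N_{\mu,\sigma}$ to $N_{\mu',\sigma}$ with $|\mu'-\mu|=\delta\sigma$. Throughout, $Z\sim N_{0,1}$, $U$ is uniform on the unit sphere, and $e_1$ is a unit vector.

### 2.1 General Bayesian Inference with proper scores

Let $\mathcal P\supseteq\mathcal G$ be a class of predictive densities. General Bayesian updating [5] replaces the density of $F\in\mathcal P$ at $y$ by $\exp\{-\ell(F,y)\}$ for a score $\ell$. We assume that $\ell$ is jointly measurable and that each $\ell(F,\cdot)$ is integrable under every $Q\in\mathcal G$. We call $\ell$ *proper* [6] if
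$$D(Q,F):=\mathbb E_Q[\ell(F,Y)-\ell(Q,Y)]\ge0\qquad(Q\in\mathcal G,\ F\in\mathcal P).$$
Without this condition, a true change could count as evidence against a change.

A *predictor* maps the past observations of a segment, measurably, to an element of $\mathcal P$. Exact and variational posterior predictives are examples. It is *consistent* if its output $F_n$ on $n$ independent draws from $Q$ satisfies $\mathbb E\,D(Q,F_n)\to0$ for all $Q\in\mathcal G$.

Like Theorem 1 of [3], we condition on the current run. We idealize it as so long that its predictive is a fixed $P\in\mathcal G$. For a constant hazard $h$, put $L=\log\frac{1-h}h$. The posterior odds of at least one CP among the next $n$ observations are
$$O_n=\sum_{\emptyset\ne\mathcal C\subseteq\{1,\dots,n\}}e^{-L|\mathcal C|}\exp\Big\{\sum_{i=\min\mathcal C}^n\big[\ell(P,y_i)-\ell(F_i^{\mathcal C},y_i)\big]\Big\},\tag{1}$$
where $F_i^{\mathcal C}$ is the predictive for $y_i$ when new segments start at the times in $\mathcal C$. The alarm time is $T=\min\{n:O_n>1\}$. The guarantee of [3] corresponds to $T>1$.

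### 2.2 Robust BOCPD

Fearnhead and Rigaill [7] obtain robust segmentations from bounded losses. Altamirano et al. [8] give a robust conjugate parameter posterior for BOCPD and keep the log score in the run-length recursion. Yiu et al. [9] bound the influence of outliers on a state posterior by batching, and study the resulting lag empirically. Tang et al. [10] derive minimax delays for unrestricted detectors under Huber contamination. These works do not optimize over the divergence.

Bolin and Wallin [11] study the tension between robustness and scale invariance of scores. Their robustness is boundedness for each separate forecast, whereas we need a bound across forecasts. Hartline et al. [12] and Chen and Yu [13] optimize bounded proper scores for information acquisition. The idea that a bounded score has a limited budget of curvature appears in [13], for finite outcome spaces.

Our starting point is a version, for general scores, of de Bruijn's identity between entropy growth and Fisher information; see [14, 15] for related forms. That identity concerns infinitesimal shifts. Finite shifts, which determine the delay, need further arguments and behave differently.

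### 2.3 Quantifying robustness

Define the *influence*, the *burst rate* and the *sensitivity* of a proper score by
$$M=\sup_{F,F',y}\big[\ell(F,y)-\ell(F',y)\big],\qquad B=\sup_{P,Q\in\mathcal G}D(Q,P),\qquad S_\delta=\inf_{\delta\text{-shifts }P\to Q}D(Q,P).$$
Then $S_\delta\le B\le M$. Scoring one observation changes the log odds between two segmentations by at most $M$. Let $k(h)$ be the largest $k$ such that $T>k$ for every $P\in\mathcal G$ and every input sequence.

**Theorem 1.** *Let $\ell$ be proper with $0<M<\infty$.*

*(a) For every predictor, $k(h)\ge k$ whenever $kM+\log(2k)\le L$.*

*(b) Let the new observations be independent draws from $Q\in\mathcal G$, and let $D=D(Q,P)$. For every predictor and every $n$ with $a:=L-nD-\log(2n)>0$,*
$$\mathbb P(T\le n)\le n\exp\{-a^2/(2nM^2)\}.$$

*(c) Fix a consistent predictor and let $h\to0$. If $D>0$, then $T/L\to1/D$ in probability. If $B>0$, then $k(h)\le(1+o(1))L/B$.*

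This is the threshold-over-drift principle of sequential analysis [16]. In the setting of (c), the worst-case delay per tolerated outlier lies asymptotically between $B/S_\delta$ and $M/S_\delta$. For an arbitrary predictor, (b) still makes the worst-case delay at least about $M/S_\delta$ times the tolerance $L/M$ certified by (a).

We therefore define the *price of robustness*
$$\kappa(\ell)=B/S_\delta,\qquad\kappa^*=\kappa^*(d,\delta,R)=\inf_{\ell\text{ proper}}\kappa(\ell),$$
with $\kappa(\ell)=\infty$ if $S_\delta=0$. Multiplying $\ell$ by a learning rate leaves the price unchanged. Our lower bounds hold for $B/S_\delta$ and our optimal scores control $M/S_\delta$, so Theorems 2–4 hold for either ratio.

**Theorem 2.** *Let $0<\eta\le\Lambda/4$, $q=\log(\Lambda/\eta-1)$ and $\tau^2=1-e^{-2\eta}$. If $q\delta^2\le\tau^2\sqrt{2d}$, then*
$$\kappa^*\ge\frac{2d(\Lambda-\eta)}{\delta^2\,(1+4\eta q^2\delta^2/\tau^4)} .$$
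*In particular, for every $d$ and $R>1$,*
$$\liminf_{\delta\to0}\delta^2\kappa^*\ge2d\Lambda=\log\frac{|V|_{\max}}{|V|_{\min}} .$$

No smoothness, locality or invariance of the score is assumed. The price arises because one score must serve all pairs of predictives. For a single known $\delta$-shift, the sign of the log likelihood ratio, an extreme case of Huber's clipping [17], is bounded by $1$ and has drift $2\Phi(\delta/2)-1$ whatever $d$ and $R$ are.

## 3 Optimal Divergences

Both constructions use the standard way of turning a decision problem into a score [18]. Given rewards $\mathrm{rew}(a,y)\in[0,1]$, choose measurably an action $a_F$ that maximizes the expected reward under $F$, and set $\ell(F,y)=-\mathrm{rew}(a_F,y)$.

Such a score is proper for all densities and has $M\le1$. It satisfies $D(Q,F)\le D(Q,F)+D(F,Q)\le2\,\mathrm{TV}(Q,F)$, so every predictor that converges in total variation is consistent.

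### 3.1 Shell scores for high dimensions

The *shell score* of width $\omega$ has actions $(c,b)\in\mathbb R^d\times\mathbb R$ and reward
$$\exp\{-(|y-c|^2-b)^2/(2\omega^2)\}.$$

**Theorem 3.** *The average of the shell scores of widths $10\cdot4^i\sqrt d$, for $1\le i\le\lceil\log_2R\rceil$, satisfies*
$$\frac M{S_\delta}\le C\lceil\log_2R\rceil\Big(1+\frac d{\delta^2+\delta^4}\Big)\quad\text{for all }\delta>0,$$
*with an absolute constant $C$. Hence, with constants depending only on $R>1$,*
$$\kappa^*\asymp1+\frac d{\delta^2+\delta^4}.$$

For fixed $R$, the price is thus bounded exactly when $\delta\gtrsim d^{1/4}$, the familiar detection scale of the chi-square test.

### 3.2 Ball scores for wide variance ranges

The *ball score* with decreasing weight $w$ has actions $(c,r)$ and reward $w(r)\mathbf 1\{|y-c|\le r\}$.

Let $f_d$ be the density of $|Z|$. For small $\lambda>0$, let $t(\lambda)$ be the larger root of $tf_d(t)=\lambda$. For fixed $d$, it equals $\sqrt{2\log(1/\lambda)}+o(1)$. Put
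$$g(t,\delta)=\mathbb P(|Z+\delta e_1|>t)-\mathbb P(|Z|>t).$$

**Theorem 4.** *Fix $d$. Let $t=t(1/\Lambda)$ and $\alpha=(1-\delta/t)_+$, with $0^0=1$. As $R\to\infty$, uniformly in $\delta>0$,*
$$\kappa^*=\frac{1+o(1)}{\alpha^\alpha\,g(t,\delta)} .$$
*Ball scores, with weights depending on $R$ and $\delta$, attain this value of $M/S_\delta$.*

Three special cases show the shape of the answer.

| Shift size | Asymptotic value of $\kappa^*$ |
|---|---|
| $\delta\sqrt{\log\Lambda}\to0$ | $2d\Lambda/\delta^2$ |
| $\delta$ fixed, $d=1$ | $4e^{\delta^2/2}\,\Lambda\log\Lambda\;e^{-\delta\sqrt{2\log\Lambda}}$ |
| $\delta=\sqrt{2\log\Lambda}+x$, $x$ fixed | $1/\Phi(x)$ |

In particular, $\kappa^*\to\infty$ for every fixed $d$ and $\delta$. Rescaling $[1,R]$ to $[1/R,1]$ shows that a proper score of bounded influence on all scales $\sigma\in(0,1]$ has $S_\delta=0$ for every $\delta$. In this sense every such score needs a variance floor.

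## 4 Choice of $\beta$

For $F$ with density $f$, the score used in the run-length recursion of [3] is
$$\ell^\beta(F,y)=-\frac1\beta f(y)^\beta+\frac1{1+\beta}\int f^{1+\beta}.$$

**Theorem 5.** *For all $\beta,\delta>0$,*
$$\kappa(\ell^\beta)=\frac{R^{d\beta}}{1-\exp\{-\beta\delta^2/(2+2\beta)\}}.$$
*Consequently,*
$$\frac{2ed\Lambda}{\delta^2}\le\inf_\beta\kappa(\ell^\beta)\le e+\frac{2e(d\Lambda+1)}{\delta^2},$$
*and $\beta=1/(d\Lambda)$ satisfies the upper bound.*

**Setting $\beta$.** For fixed $\beta$ the price is exponential in $d$, while the tuned price is linear. Take $d=29$, as in the air pollution study of [3], and suppose that $R=10$ and $\delta=1$. The initial run-length parameter $\beta=0.1$ used there has a price of about $18{,}000$. The rule above gives $\beta\approx0.015$ and a price of about $370$.

**Comparing with the optimum.** As $\delta\to0$, no proper score improves on the tuned $\beta$-D by more than a factor $e(1+1/(d\Lambda))$. In the first regime of the table, the best possible improvement tends to exactly $e$. Larger shifts leave more room. For fixed $R$ and $\delta=d^{1/4}$, the best $\beta$-D has a price of order $\sqrt d$, while shell scores have a bounded price.

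## 5 Removing the Variance Floor

Theorem 1 turns $\kappa^*$ into a delay bound when robustness comes from bounded influence and a small hazard. Some such restriction is necessary. The following example uses an unbounded score and a waiting period, similar in spirit to the batching in [9].

**Proposition 6.** *Let $\ell(F,y)=-f(y)/\|f\|_2$, let $f_0$ be a bounded density, and put $c_0=\sup f_0/\|f_0\|_2$. For $k\ge2$, set $L=kc_0+\log(2k)$. Predict the first $k$ observations of each new segment with $f_0$, and later ones with the maximum likelihood fit $N_{\hat\mu,\hat\sigma}$ (or $f_0$ if $\hat\sigma=0$).*

*Then $T>k$ for every Gaussian $P$ and every input. For some $C=C(d,\delta,c_0)$, we have $\mathbb P(T\le Ck)\to1$ as $k\to\infty$, uniformly over $\delta$-shifts with $0<\sigma\le1$.*

Here the alarm needs no floor. However, one observation can move the log odds by order $\sigma^{-d/2}$, so the run-length posterior is no longer uniformly stable.

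## 6 Conclusion

For isotropic Gaussian data, the variance floor and the dependence on dimension in [3] are shared by all proper scores of bounded influence. The tuned $\beta$-D is close to optimal for small shifts, and it can be improved by unbounded factors for large ones. We have not determined $\kappa^*$ up to constants when $d$ and $R$ grow together, nor studied how to compute the optimal scores efficiently on-line.

# Appendix

## A Proof of Theorem 1

Call each square bracket in (1) a *gain*. Gains lie in $[-M,M]$.

(a) For $n\le k$ we have $ne^{-L}\le1/2$. Hence
$$O_n\le e^{nM}\big((1+e^{-L})^n-1\big)\le2ne^{nM-L}\le1.$$

(b) For a segment with a given starting time, each gain has conditional mean $D-D(Q,F)\le D$. By the maximal Azuma–Hoeffding inequality, the centered partial sums exceed $a$ by time $n$ with probability at most $e^{-a^2/(2nM^2)}$. Suppose this happens for none of the $n$ starting times. Since $ne^{a-L}=e^{-nD}/2$, every $m\le n$ satisfies
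$$O_m\le e^{nD}\sum_{j\ge1}(ne^{a-L})^j\le1 .$$

(c) Part (b) gives $\mathbb P(T\le(1-\varepsilon)L/D)\to0$. For the other direction, keep only $\mathcal C=\{1\}$ in (1). By consistency and the law of large numbers for bounded martingale differences, the average gain tends to $D$ in probability. So $\mathbb P(T\le(1+\varepsilon)L/D)\to1$. In particular, for small $h$ some input of length at most $(1+\varepsilon)L/D$ raises the alarm. Choosing $P,Q$ with $D$ close to $B$ bounds $k(h)$. ∎

## B Proof of Theorem 2

In both lower bound proofs we may assume $0<B<\infty$ and rescale so that $B=1$. We must then bound $S_\delta$ from above.

### B.1 Reduction to the heat equation

The first step is an averaging argument of Hunt–Stein type.

**Lemma 7.** *There are radial functions $\rho_\sigma:\mathbb R^d\to[0,1]$, for $1<\sigma\le R$, and a continuous nondecreasing $H:[1,R]\to[0,1]$ with the following property. The functions $u_\sigma(m,s)=\mathbb E\rho_\sigma(m+\sqrt{s^2-1}\,Z)$ satisfy, for all $m\in\mathbb R^d$ and $1<s\le R$,*
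$$u_\sigma(m,s)\ge H(s),\qquad u_\sigma(0,\sigma)=H(\sigma),\qquad u_\sigma(\delta\sigma e_1,\sigma)\ge H(\sigma)+S_\delta.\tag{2}$$

*Proof.* Write $\varsigma=\sqrt{s^2-1}$ and $J(x,s)=\mathbb E\,D(N_{x+\varsigma Z,1},N_{x,s})\in[0,1]$. The law $N_{x,s}$ is the mixture of the laws $N_{x+\varsigma Z,1}$. So the definition of $D$ gives, for every $P\in\mathcal G$,
$$\mathbb E\,D(N_{x+\varsigma Z,1},P)=D(N_{x,s},P)+J(x,s).$$

Let $\mu$ be uniform on the ball of radius $n$, and let $O$ be an independent uniform orthogonal matrix. Set $\rho_{\sigma,n}(m)=\mathbb E\,D(N_{\mu+Om,1},N_{\mu,\sigma})\in[0,1]$. Then
$$\mathbb E\rho_{\sigma,n}(m+\varsigma Z)=\mathbb E\,D(N_{\mu+Om,s},N_{\mu,\sigma})+\mathbb EJ(\mu+Om,s).$$
The first term on the right is nonnegative. It vanishes at $(m,s)=(0,\sigma)$ and is at least $S_\delta$ at $(\delta\sigma e_1,\sigma)$. The second term is $\mathbb EJ(\mu,s)+o(1)$ as $n\to\infty$, because $J$ is bounded.

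Take limits along one free ultrafilter on the integers. Let $\rho_\sigma$ be the weak-* limit of $\rho_{\sigma,n}$ in $L^\infty$, and let $H(s)$ be the limit of $\mathbb EJ(\mu,s)$. Gaussian densities lie in $L^1$, so (2) follows.

For $1<s<\sigma$ we have $H(\sigma)=\mathbb Eu_\sigma(\sqrt{\sigma^2-s^2}\,Z,s)\ge H(s)$. Also, $H(s)=\min_\sigma u_\sigma(0,s)$ is a minimum of equicontinuous functions on $(1,R]$, and so it is continuous. Finally, set $H(1)=H(1+)$. ∎

We will use the following identity repeatedly. Let $v$ be bounded, $0<s_0<1$ and $\tau^2=1-s_0^2$. Differentiating the Gaussian density gives
$$\mathbb E\big[v(\tau Z)(|Z|^2-d)\big]=\tau^2\,\frac{\partial}{\partial s}\,\mathbb Ev\Big(\sqrt{s^2-s_0^2}\,Z\Big)\Big|_{s=1}.\tag{3}$$

### B.2 The bound

Let $\lambda=1/(\Lambda-\eta)$, and let $x$ be the largest minimizer of $H(e^x)-\lambda x$ on $[0,\Lambda]$. This function is at most $-\lambda\eta$ at $\Lambda$ and at least $-\lambda\eta$ on $[0,\eta]$. Hence $x>\eta$. With $\sigma=e^x$, minimality gives
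$$H(\sigma)-H(\sigma s)\le\lambda\log(1/s)\qquad(e^{-\eta}\le s\le1).$$

Put $v(y)=u_\sigma(\sigma y,\sigma e^{-\eta})-H(\sigma e^{-\eta})\in[0,1]$ and $X=v(\tau Z)$. By (2), $u_\sigma(0,\sigma)-u_\sigma(0,\sigma s)\le\lambda\log(1/s)$. With (3), we obtain
$$\mathbb EX=H(\sigma)-H(\sigma e^{-\eta})\le\lambda\eta,\qquad\mathbb E[X(|Z|^2-d)]\le\tau^2\lambda .$$

Let $a=\delta/\tau$ and $\mathcal L(z)=\mathbb E_Ue^{aU\cdot z-a^2/2}$. Since $v$ is radial, (2) gives
$$S_\delta\le\mathbb E[X(\mathcal L(Z)-1)].$$
In terms of Hermite polynomials,
$$\mathcal L=1+\sum_{j\ge1}\mathcal L_j,\qquad\mathcal L_j(z)=\frac{a^{2j}}{(2j)!}\,\mathbb E_U\mathrm{He}_{2j}(U\cdot z).$$
The first term is $\mathcal L_1(z)=a^2(|z|^2-d)/(2d)$, which contributes at most $\lambda\delta^2/(2d)$.

For unit vectors $u,u'$ we have $\mathbb E[\mathrm{He}_n(u\cdot Z)\mathrm{He}_n(u'\cdot Z)]=n!\,(u\cdot u')^n$. Also $\mathbb EU_1^{2j}\le(2j-1)!!/d^j$. Hence
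$$\|\mathcal L_j\|_2^2\le\frac{a^{4j}}{(2d)^j\,j!}.$$

Gaussian hypercontractivity [19] states that $\|\phi\|_p\le(p-1)^{n/2}\|\phi\|_2$ for $p\ge2$ and $\phi$ in the $n$th Wiener chaos. Take $p=1+q>2$, and put $\xi=qa^2/\sqrt{2d}\le1$. Then $\|\mathcal L_j\|_p\le\xi^j/\sqrt{j!}$. Since $0\le X\le1$ and $\lambda\eta=e^{-q}$,
$$\|X\|_{p/(p-1)}\le(\lambda\eta)^{1-1/p}\le e\lambda\eta.$$
Hölder's inequality and $e\sum_{j\ge2}(j!)^{-1/2}<4$ now give
$$S_\delta\le\frac{\lambda\delta^2}{2d}+4\lambda\eta\xi^2=\frac{\lambda\delta^2}{2d}\Big(1+\frac{4\eta q^2\delta^2}{\tau^4}\Big).$$
For the last claim of the theorem, let $\delta\to0$ and then $\eta\to0$. ∎

## C Proof of Theorem 3

**Existence of an optimal action.** Under any density, the expected reward is positive and continuous in $(c,b)$. It tends to zero if $c$ stays bounded and $|b|\to\infty$. It also tends to zero, uniformly in $b$, as $|c|\to\infty$: the set where $|y-c|^2-b$ lies in a fixed bounded interval meets any fixed ball in volume $O(1/|c|)$. So a maximizer exists.

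**One scale.** Fix $\sigma\in[2^{i-1},2^i]$ and $\omega=10\cdot4^i\sqrt d$. Let
$$\zeta(x)=e^{-x^2/2},\qquad\xi=\sigma^2(\chi^2_d-d)/\omega,\qquad K(x)=\mathbb E\zeta(x+\xi).$$
The variable $\xi$ has mean zero and variance at most $0.02$. Since $|\zeta''|\le1$ and $|\zeta''''|\le3$, Taylor's theorem gives $|K-\zeta|\le0.01$ and $|K''-\zeta''|\le0.03$.

It follows that a maximizer $x^*$ of $K$ has $K(x^*)\ge0.99$ and $|x^*|\le0.21$. Moreover, $K''\le-0.3$ on $[-0.75,0.75]$, and $K(x)\le0.97$ for $|x|\ge0.29$. Treating $|y|\le1/2$ and $|y|>1/2$ separately, we get
$$K(x^*)-K(x^*+y)\ge0.02\min(1,y^2).\tag{4}$$

If $Y\sim N_{\mu,\sigma}$ and $|\mu-c|=m\sigma$, then $|Y-c|^2/\sigma^2$ has the law of $\chi_d^2+W_m$. Here $W_m\sim\chi^2_{2J}$ is independent of $\chi_d^2$, and $J$ is Poisson with mean $m^2/2$. The expected reward is therefore $\mathbb EK(x+\sigma^2W_m/\omega)$, where $x=(\sigma^2d-b)/\omega$. By (4), it is maximized exactly at $c=\mu$, $x=x^*$.

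Since $\sigma^2/\omega\ge1/(40\sqrt d)$, every $\delta$-shift at this scale has
$$D(Q,P)\ge0.02\,\mathbb E\min\{1,W_\delta^2/(1600d)\}.$$
If $\delta\le1$, then $\mathbb P(W_\delta\ge1)\ge\mathbb P(J\ge1)\,\mathbb P(\chi_2^2\ge1)\ge\delta^2/5$. If $\delta\ge1$, we use that $W_\delta$ has mean $\delta^2$ and variance $4\delta^2$. The Paley–Zygmund inequality then gives $\mathbb P(W_\delta\ge\delta^2/2)\ge1/20$. In both cases,
$$D(Q,P)\ge C^{-1}\min\{1,(\delta^2+\delta^4)/d\}.$$

**All scales.** Each $\sigma\in[1,R]$ is covered by one of the $\lceil\log_2R\rceil$ scores, and the others have nonnegative divergence. The average has $M\le1$, which proves the upper bound.

For the matching lower bound, apply Theorem 2 with $\eta=\Lambda/4$, together with $\kappa^*\ge1$. Where the condition of Theorem 2 fails, $d/\delta^4$ is bounded in terms of $R$, so $\kappa^*\ge1$ suffices. ∎

## D Proof of Theorem 4

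The dimension $d$ is fixed throughout this section.

### D.1 The function $g$

Let $t=t(\lambda)$ with $\lambda\to0$. Write $p_j=\int_t^\infty f_{d+2j}$, and let $\pi_j(\delta)$ be the Poisson probabilities with mean $\delta^2/2$. The density of $|Z+\delta e_1|$ is $\sum_j\pi_j(\delta)f_{d+2j}$. Also $f_{d+2}(r)=r^2f_d(r)/d$ and $(rf_d(r))'=-(r^2-d)f_d(r)$. Therefore
$$g(t,\delta)=\sum_{j\ge1}\pi_j(\delta)(p_j-p_0),\qquad p_1-p_0=\frac\lambda d,\qquad p_0\le\frac\lambda{t^2-d}.\tag{5}$$
In particular, $p_j=(1+o(1))(p_j-p_0)$ uniformly in $j\ge1$.

**Lemma 8.** *(i) For $c\ge1$, $g(t,c\delta)\le c^{2t^2}g(t,\delta)$.*

*(ii) Uniformly in $\delta>0$ and in $c$ from compact subsets of $(0,\infty)$,*
$$g(t(c\lambda),\delta)=(1+o(1))\,c^{(1-\delta/t)_+}\,g(t,\delta).$$

*Proof.* (i) The increments of $p_j$ are
$$\Delta_j=p_{j+1}-p_j=\frac{(t^2/2)^{d/2+j}e^{-t^2/2}}{\Gamma(d/2+j+1)}.$$
For $j\ge1$ they satisfy $(j+1)\Delta_j\le t^2\Delta_{j-1}$. As $t\ge1$, this gives $(j+1)\Delta_j\le t^2(p_{j+1}-p_0)$ for all $j\ge0$. With $\vartheta=\delta^2/2$, we obtain
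$$\vartheta\,\partial_\vartheta g=\sum_{j\ge0}\pi_{j+1}(\delta)(j+1)\Delta_j\le t^2g.$$
Integrating proves (i).

(ii) If $\delta>t+\sqrt t$, both values of $g$ tend to $1$. So assume $\delta\le t+\sqrt t$.

Let $\mathrm{ch}(x)=\mathbb Ee^{xU_1}$, and let $\varphi$ and $\bar\Phi$ be the standard normal density and tail function. Then
$$\sum_{j\ge1}\pi_j(\delta)f_{d+2j}(r)=e^{-\delta^2/2}(\mathrm{ch}(\delta r)-1)f_d(r)=\varphi(r-\delta)\,b(r),$$
where $b(r)$ is proportional to $r^{d-1}e^{-\delta r}(\mathrm{ch}(\delta r)-1)$.

The function $x\,\mathrm{ch}'(x)/(\mathrm{ch}(x)-1)-x$ is bounded on $(0,\infty)$. Indeed, it tends to $2$ at zero, and the standard expansion of modified Bessel functions gives $\mathrm{ch}'/\mathrm{ch}=I_{d/2}/I_{d/2-1}=1+O(1/x)$ at infinity. Hence $|rb'(r)/b(r)|\le C_d$ uniformly in $\delta$.

Let $t'=t+o(1)$, and let $X\sim\mathcal N(\delta,1)$ be conditioned to exceed $t'$. Then $X-\max(t',\delta)$ has a uniformly sub-Gaussian upper tail, and $X/t\to1$. So $\mathbb Eb(X)/b(t)\to1$. With (5), this gives
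$$g(t',\delta)=(1+o(1))\,b(t)\,\bar\Phi(t'-\delta).$$
Finally, $t(c\lambda)=t-(\log c+o(1))/t$, and $-(\log\bar\Phi)'(x)=x_++O(1)$ on $\mathbb R$. These two facts yield the claimed ratio. ∎

### D.2 A sharp bound at one scale

**Lemma 9.** *Let $t=t(\lambda)$ and $s_*=t^{-2}$. Let $v:\mathbb R^d\to[0,1]$ be radial, and put $V(m,s)=\mathbb Ev(m+\sqrt{s^2-s_*^2}\,Z)$. Suppose that $V(0,1)\le2\lambda\log t$ and*
$$V(m,s)\ge V(0,1)-\lambda\log(1/s)\qquad(m\in\mathbb R^d,\ s_*\le s\le1).\tag{6}$$
*Then, as $\lambda\to0$, uniformly in $v$ and $\delta>0$,*
$$V(\delta e_1,1)-V(0,1)\le(1+o(1))\,g(t,\delta).$$

*Proof.* We argue along an arbitrary sequence of pairs $(\lambda,v)$ with $\lambda\to0$, and pass to subsequences freely. Put $\tau^2=1-s_*^2$. By (6), $\partial_sV(0,1)\le\lambda$. So (3) gives
$$\mathbb E[v(\tau Z)(|Z|^2-d)]\le\lambda.\tag{7}$$
The main point is that a negative contribution from moderate $|Z|$ cannot offset a larger contribution from the tail in (7).

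**Step 1: no cancellation at scale $1/2$.** Let $\tau_0^2=3/4$ and
$$v_0(x)=V(x,1/2)-V(0,1)+\lambda\log2,$$
which is nonnegative by (6). Let $\nu$ be the measure with density $v_0(\tau_0z)/\lambda$ with respect to $N_{0,1}$. Its mass is $\log2$, and (3) gives $\int(|z|^2-d)\,d\nu\le\tau_0^2$. So along a subsequence, $\nu$ converges weakly to a measure $\nu_\infty$ with mass $\log2$ and finite second moment. We claim that
$$\int(|z|^2-d)\,d\nu_\infty\ge0.\tag{8}$$

Fix $A>d$, and let $0<\varepsilon\le1/2$. The density of $\sqrt{A\varepsilon}\,U+\sqrt{1-\varepsilon}\,Z$ with respect to $N_{0,1}$ is $n(\varepsilon,\varepsilon|z|^2)$, where
$$n(\varepsilon,y)=(1-\varepsilon)^{-d/2}\exp\Big\{-\frac{y+A\varepsilon}{2(1-\varepsilon)}\Big\}\,\mathrm{ch}\Big(\frac{\sqrt{Ay}}{1-\varepsilon}\Big).$$
Apply (6) with $m=\tau_0\sqrt{A\varepsilon}\,U$ and $s^2=1-\tau_0^2\varepsilon$, and average over $U$. This gives
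$$\int\big(n(\varepsilon,\varepsilon|z|^2)-1\big)\,d\nu\ge\tfrac12\log(1-\tau_0^2\varepsilon).$$
The function $n$ is bounded and smooth on $[0,1/2]\times[0,\infty)$, so the inequality passes to $\nu_\infty$.

Since $n(0,0)=1$, we have $|n(\varepsilon,\varepsilon|z|^2)-1|\le C_A\,\varepsilon(1+|z|^2)$. Expanding at the origin,
$$\lim_{\varepsilon\to0}\frac{n(\varepsilon,\varepsilon|z|^2)-1}\varepsilon=\frac12\Big(\frac Ad-1\Big)(|z|^2-d).$$
Dominated convergence gives $(A/d-1)\int(|z|^2-d)\,d\nu_\infty\ge-\tau_0^2$. Letting $A\to\infty$ proves (8).

By weak convergence and (8), $\liminf\int_{|z|\le\sqrt t/2}|z|^2\,d\nu\ge d\log2$. The full integral is at most $d\log2+\tau_0^2$. Hence
$$\int_{|z|>\sqrt t/2}|z|^2\,d\nu\le\tau_0^2+o(1).\tag{9}$$

**Step 2: transfer to scale $s_*$.** Write $\tau Z=\tau_0Z_1+\sqrt{1/4-s_*^2}\,Z_2$ with independent standard normal vectors $Z_1,Z_2$. Let $W=|Z_1|^2\mathbf 1\{|Z_1|>\sqrt t/2\}$. Then
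$$\mathbb E[v(\tau Z)\mid Z_1]=V(\tau_0Z_1,1/2)\le v_0(\tau_0Z_1)+2\lambda\log t,$$
and $\mathbb EW=o(1/\log t)$. So (9) gives $\mathbb E[v(\tau Z)W]\le(\tau_0^2+o(1))\lambda$.

Given $Z$, the vector $Z_1$ is Gaussian with mean $(\tau_0/\tau)Z$ and covariance at most $I_d$. Hence $\mathbb E[W\mid Z]\ge(1-o(1))\tau_0^2|Z|^2$ uniformly on $\{|Z|>\sqrt t\}$. As $v\ge0$, we conclude that
$$\mathbb E\big[v(\tau Z)|Z|^2\mathbf 1\{|Z|>\sqrt t\}\big]\le(1+o(1))\lambda.\tag{10}$$

**Step 3: comparison with a ball.** Let $\tilde v(r)=v(\tau re_1)$ and $a_j=\int\tilde vf_{d+2j}$. Then
$$V(\delta e_1,1)-V(0,1)=\sum_{j\ge1}\pi_j(\delta/\tau)(a_j-a_0).$$
By (7) and (5), $a_1-a_0\le\lambda/d=p_1-p_0$. In particular, $a_1\le\lambda(2\log t+1)$.

For $j\ge2$, the ratio $\varrho_j=f_{d+2j}/f_{d+2}$ is proportional to $r^{2j-2}$. So $p_j\ge\varrho_j(t)p_1\ge\varrho_j(t)\lambda/d$, and
$$\int_0^{\sqrt t}\tilde vf_{d+2j}\le\frac{\varrho_j(t)}t\,a_1\le\frac{d(2\log t+1)}t\,p_j .$$
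By (10), $\int_{\sqrt t}^\infty\tilde vf_{d+2}\le(1+\epsilon)p_1$ for some $\epsilon\ge0$ that tends to zero. Apply the Neyman–Pearson lemma to the test $\tilde v\,\mathbf 1\{r>\sqrt t\}/(1+\epsilon)$. Since $\varrho_j$ is increasing, it gives $\int_{\sqrt t}^\infty\tilde vf_{d+2j}\le(1+\epsilon)p_j$.

Thus $a_j-a_0\le(1+o(1))(p_j-p_0)$ uniformly in $j\ge1$, and the sum is at most $(1+o(1))g(t,\delta/\tau)$. Lemma 8(i) completes the proof, because $\tau^{-2t^2}=(1-t^{-4})^{-t^2}\to1$. ∎

### D.3 The lower bound on $\kappa^*$

From now on $t=t(1/\Lambda)$. To prove uniformity in $\delta$, it suffices to consider sequences $(R,\delta)$ with $R\to\infty$ along which $(1-\delta/t)_+$ converges. Call the limit $\alpha$. Fix $\varepsilon\in(0,1)$ and put $b=\max(\alpha,\varepsilon)$.

Let $B=1$, and take $H$ and $u_\sigma$ from Lemma 7. Set $G(x)=1+\varepsilon-H(e^x)\in[\varepsilon,1+\varepsilon]$ and $c=(1+2\varepsilon)^{1/b}$. Let $x$ maximize $G(x)^{1/b}+cx/\Lambda$ on $[0,\Lambda]$. Comparing with the endpoint $\Lambda$ shows that
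$$x/\Lambda\ge1-(1+\varepsilon)^{1/b}/c>0 .$$

Put $\sigma=e^x$, $\gamma=G(x)$ and $\lambda=bc\gamma^{-1/b}/\Lambda$. Maximality and the concavity of $y\mapsto y^b$ give
$$H(\sigma)-H(\sigma s)\le\gamma\lambda\log(1/s)\qquad(1/\sigma\le s\le1).\tag{11}$$

Let $s_*=t(\lambda)^{-2}$, so that $\sigma s_*>1$ for large $R$. Put $\gamma'=\gamma(1+\lambda\log(1/s_*))=(1+o(1))\gamma$. By (11), $1-H(\sigma s_*)\le\gamma'$. So (2) and (11) show that
$$v(y)=\frac{u_\sigma(\sigma y,\sigma s_*)-H(\sigma s_*)}{\gamma'}$$
satisfies the hypotheses of Lemma 9. By that lemma, (2) and Lemma 8(ii),
$$S_\delta\le(1+o(1))\,\gamma\,(bc\gamma^{-1/b})^\alpha g(t,\delta)\le(1+o(1))(1+2\varepsilon)\,b^\alpha g(t,\delta).$$
The second inequality uses $\alpha\le b$ and $\gamma\le1+2\varepsilon$. The error terms are uniform over scores. Letting $\varepsilon\to0$ proves the lower bound.

### D.4 The upper bound on $\kappa^*$

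With the same $\alpha$, $\varepsilon$ and $b$, use the ball score with weight
$$w(r)=\Big(1-\frac{\log_+r}{(1+\varepsilon)\Lambda}\Big)_+^b .$$
Under any density, the expected reward is continuous and vanishes at infinity, so an optimal action exists. For $N_{\mu,\sigma}$, the optimal center is $\mu$. The optimal radius is $\sigma t_\sigma$, where $t_\sigma$ maximizes
$$x\mapsto\frac{w(\sigma x)}{w(\sigma)}\,\mathbb P(|Z|\le x).$$

The following estimates are uniform in $\sigma\in[1,R]$. At $x=t$ the objective is $1-o(1)$. For $x\le1$ it is at most
$$\Big(1+\frac{\log(1/x)}{\varepsilon\Lambda}\Big)\mathbb P(|Z|\le x)\le\mathbb P(|Z|\le1)+o(1).$$
For $x\ge1$ both factors are at most $1$. So both tend to $1$ at $x=t_\sigma$. Hence $t_\sigma\to\infty$, and $y:=w(\sigma t_\sigma)^{1/b}\in[\varepsilon/4,1]$ for large $R$.

The first-order condition reads
$$t_\sigma f_d(t_\sigma)=\frac{b\,\mathbb P(|Z|\le t_\sigma)}{(1+\varepsilon)\,y\,\Lambda}.$$
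By Lemma 8(ii), every $\delta$-shift at scale $\sigma$ has
$$D(Q,P)=y^b\,g(t_\sigma,\delta)=(1+o(1))\,y^{b-\alpha}\Big(\frac b{1+\varepsilon}\Big)^\alpha g(t,\delta).$$
Since $0\le b-\alpha\le\varepsilon$, it follows that
$$S_\delta\ge(1-o(1))\,\frac{(\varepsilon/4)^\varepsilon}{1+\varepsilon}\,\alpha^\alpha g(t,\delta).$$
As $M\le1$, letting $\varepsilon\to0$ completes the proof. ∎

### D.5 The special cases

In all three cases $\alpha^\alpha\to1$.

- If $\delta t\to0$, the bound $p_j-p_0\le jt^{2j-2}\Delta_0$ shows that the term $j=1$ dominates the sum in (5). So $g\sim\delta^2/(2d\Lambda)$.
- If $d=1$ and $\delta$ is fixed, then $2t\varphi(t)=1/\Lambda$. So $g\sim\bar\Phi(t-\delta)\sim e^{\delta t-\delta^2/2}/(2t^2\Lambda)$.
- If $\delta=t+x+o(1)$, then $|Z+\delta e_1|-\delta$ tends to $Z\cdot e_1$. So $g\to\Phi(x)$.

## E Proof of Theorem 5

The density $f$ of $N_{\mu,\sigma}$ has $\int f^{1+\beta}=A_\sigma:=(2\pi\sigma^2)^{-d\beta/2}(1+\beta)^{-d/2}$. If $Q$ and $P$ have densities $f_Q,f_P$ and scales $s,\sigma$, then
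$$D(Q,P)=\frac{A_s}{\beta(1+\beta)}+\frac{A_\sigma}{1+\beta}-\frac1\beta\int f_Qf_P^\beta .$$
This is at most $A_1/\beta$. It approaches that value when $s=\sigma=1$ and the means move apart, so $B=A_1/\beta$.

For a $\delta$-shift, a Gaussian integral gives $\int f_Qf_P^\beta=A_\sigma e^{-\beta\delta^2/(2+2\beta)}$. Hence
$$S_\delta=\frac{A_R}\beta\big(1-e^{-\beta\delta^2/(2+2\beta)}\big),$$
which proves the formula. The two bounds follow from $1/x\le1/(1-e^{-x})\le1+1/x$ and $e^{d\beta\Lambda}\ge e\,d\beta\Lambda$. ∎

## F Proof of Proposition 6

In the first $k$ steps every new segment predicts with $f_0$. Since $\ell(P,\cdot)\le0$, each gain is at most $c_0$. The proof of Theorem 1(a) then gives $T>k$.

For the delay, keep only $\mathcal C=\{1\}$ in (1). The score satisfies
$$\ell(N_{\mu+\sigma m,\sigma s},\mu+\sigma z)=\sigma^{-d/2}\,\ell(N_{m,s},z).$$
As $\ell(f_0,\cdot)\le0$, the first $k$ gains sum to at least $-kC_d\sigma^{-d/2}$.

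For an integer $C>1$, the next $(C-1)k$ gains sum to $\sigma^{-d/2}k\big((C-1)D_0+o_{\mathbb P}(1)\big)$, where $D_0=D(N_{\delta e_1,1},N_{0,1})$ is positive by the Cauchy–Schwarz inequality. This follows from the law of large numbers, because the score of the fitted Gaussian converges almost surely, uniformly in the observation. By equivariance, the law of the error term does not depend on $\mu$, $\sigma$ or the direction of the shift.

Choose $C$ with $(C-1)D_0-C_d>c_0$. Since $\sigma^{-d/2}\ge1$, the total gain exceeds $L$ with probability tending to one, uniformly over the shifts considered. ∎
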